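# Sharp approximation ratios for hypergraph-based spectral clustering

Claude

*Autonomous unpublished manuscript*

**Abstract.** Michoel and Nachtergaele proposed to find dense clusters in a hypergraph by thresholding its dominant eigenvector. Here we determine how far one such step can fall short of the best cluster in a connected, undirected, weighted hypergraph. The answer is expressed through the *branching number* $b$, the largest number of hyperedges that share a vertex while each has a vertex of its own. It does not involve the number of vertices, the sizes of the hyperedges or the weights. For the edge-to-node ratio score ($p=1$) we find the exact worst-case approximation ratio for every $b$. It is $e$ for $b=1$, $4.741\ldots$ for $b=2$, and asymptotically $4b/\ln b$. For every fixed value $p>1$ of the scaling parameter, the worst-case ratio has order $b^{1/p}(\ln\ln b)^{(p-1)/p^2}$ as $b\to\infty$. On a class of hypergraphs closed under reweighting and replication of vertices, the ratio is bounded if and only if $b$ is bounded.

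## I. Introduction

Many complex systems are organized around groups of very different sizes, such as regulatory pathways, protein complexes or the categories of an ontology. Hypergraphs record these groups directly, and a basic task is to find a set of vertices that contains many of them relative to its size. Michoel and Nachtergaele [1] gave a spectral method for this task. They attach to each hyperedge the geometric mean of a vector over its vertices, and maximize the weighted sum of these means. They prove that a connected hypergraph has a unique positive maximizer, and they return its best level set.

The evidence in [1] for the quality of this cluster is numerical. On random geometric graphs, its score is close to the upper bound given by the dominant eigenvalue. For large hyperedges, however, there is reason for doubt. A hyperedge enters a level set only when its *smallest* entry passes the threshold, whereas the eigenvalue sees the *geometric mean* of its entries, to which one vertex contributes little. It is therefore natural to ask which property of a hypergraph makes thresholding reliable, and how much can be lost. To our knowledge this has not been studied.

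Here we show that the loss is governed by one combinatorial parameter, the branching number (Section II). Our main tool decomposes the eigenvector equations into layers of hyperedges with bounded overlap (Section III). It gives the exact worst-case ratio for the edge-to-node score (Section IV), and the exact order of growth of this ratio for every other value of the scaling parameter (Section V). We compare these results with earlier work in Section VI. In Section VII we apply them to hierarchies, segments and paths, and show that the branching number cannot be dispensed with. The extremal examples, which use weights and large hyperedges, are constructed in the appendices.

## II. Hypergraphs and their branching number

A hypergraph $\mathcal H=(\mathcal V,\mathcal E)$ is finite and undirected. Its hyperedges are non-empty, cover $\mathcal V$, and have weights $w(E)>0$. We fix $p\ge1$ and write $q=1/p$ throughout. For non-empty $X\subset\mathcal V$ and a vector $x\ge0$, put

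$$
W(X)=\sum_{E\subset X}w(E),\qquad \mathcal S_p(X)=\frac{W(X)}{|X|^{q}},\qquad G_E(x)=\prod_{i\in E}x_i^{1/|E|},
$$

and let $W(\emptyset)=0$. The dominant eigenvalue $\lambda_p$ is the maximum of $\sum_E w(E)G_E(x)$ over $x\ge0$ with $\|x\|_p=1$. By [1, Theorem 1], if $\mathcal H$ is connected, the maximizer is unique and strictly positive, and it satisfies

$$
\lambda_p\,x_i^p=\sum_{E\ni i}\frac{w(E)}{|E|}\,G_E(x).\tag{1}
$$

Let $\mathcal S_p^{\rm thr}$ be the largest score of a non-empty level set $\{i:x_i>c\}$ of this dominant eigenvector, and let $\mathcal S_p^{\rm opt}$ be the largest score of any set. Then $\mathcal S_p^{\rm thr}\le\mathcal S_p^{\rm opt}\le\lambda_p$.

The **branching number** of $\mathcal H$ is the largest $k$ for which there are $k$ hyperedges with a common vertex, each containing a vertex that lies in none of the other $k-1$. For an ordinary graph it is the maximum degree. For a hypergraph it can be far smaller. It equals 1 exactly when any two hyperedges are nested or disjoint, that is, when they form a *hierarchy*.

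Our subject is the worst-case ratio

$$
\sigma_p(b)=\sup\frac{\mathcal S_p^{\rm opt}}{\mathcal S_p^{\rm thr}},
$$

where the supremum runs over all connected weighted hypergraphs with branching number at most $b$.

This ratio concerns one thresholding step. The optional recursive refinement in [1] can only raise the score, so our guarantees also hold for it. Our lower bounds on the ratio are for the unrefined step.

## III. Dominant eigenvectors and layers

It is convenient to parametrize a hypergraph by the terms of eq. (1). A *loaded hypergraph* has a load $\nu_E>0$ on each hyperedge, from which we define

$$
y_i=\sum_{E\ni i}\nu_E,\qquad w(E)=|E|\,\nu_E\,G_E(y)^{-q},\qquad Y_s=\{i:y_i>s\}\quad(s\ge0).\tag{2}
$$

**Lemma 1.** *A connected loaded hypergraph has dominant eigenvector proportional to $(y_i^q)$, and $\lambda_p=\|y\|_1^{1-q}$. Every connected weighted hypergraph arises in this way after its weights are divided by a constant.*

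*Proof.* For $x\ge0$, the arithmetic-geometric mean and Hölder inequalities give

$$
\sum_E w(E)G_E(x)\le\sum_E\nu_E\sum_{i\in E}\frac{x_i}{y_i^q}=\sum_i y_i^{1-q}x_i\le\|y\|_1^{1-q}\|x\|_p,
$$

with equality for $x_i=y_i^q$. Conversely, if $x$ satisfies eq. (1), the loads $\nu_E=w(E)G_E(x)/(\lambda_p|E|)$ give $y_i=x_i^p$ and the weights $w/\lambda_p$. ∎

The level sets of the eigenvector are thus the sets $Y_s$. We use these sets to define $\mathcal S_p^{\rm thr}$ for disconnected loaded hypergraphs too. This does not change $\sigma_p(b)$. Indeed, adding a load $\epsilon$ on the hyperedge $\mathcal V$ makes the hypergraph connected, preserves the branching number and the family of level sets, and changes the weights by $o(1)$ as $\epsilon\to0$.

**Lemma 2.** *Let a loaded hypergraph have branching number at most $b$. There are families $\mathcal C_t\subset\mathcal E$, piecewise constant in $t\ge0$, and numbers $T_i>0$ with the following properties.*

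1. *The set $\{t:E\in\mathcal C_t\}$ has length $\nu_E$.*
2. *The number $k_i(t)$ of members of $\mathcal C_t$ containing $i$ lies in $[1,b]$ for $t<T_i$, and is zero for $t\ge T_i$.*

*Consequently $\int k_i\,dt=y_i$ and $T_i\le y_i$, so that $U_t=\{i:T_i>t\}$ is contained in $Y_t$.*

*Proof.* Among the hyperedges with positive remaining load, choose an inclusion-minimal subfamily with the same union. Decrease the loads of its members at unit rate until one is exhausted, and then choose again. The process ends after at most $|\mathcal E|$ phases.

Let $\mathcal C_t$ be the subfamily in use at time $t$, and let $T_i$ be the time when the last hyperedge containing $i$ is exhausted. Then $k_i\ge1$ before $T_i$. By minimality, each member of $\mathcal C_t$ has a vertex in no other member, so $k_i\le b$. ∎

If $E\in\mathcal C_t$ and $t\ge s$, then $E\subset U_s$. Hence

$$
W(U_s)\ge\int_s^\infty\sum_{E\in\mathcal C_t}|E|\,G_E(y)^{-q}\,dt .
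$$

For any $c>0$, the inequality $e^u\ge1+u$ gives

$$
|E|\Big(\frac{t}{G_E(y)}\Big)^q\ge c^q\sum_{i\in E}\Big(1+q\ln\frac{t}{cy_i}\Big).
$$

Let $\Phi$ be continuous and non-decreasing, with $\Phi(0)=0$ and $\Phi(t)t^{-q}\ln t$ integrable near zero. Integrating the first inequality against $d\Phi(s)$ and inserting the second, we obtain

$$
\int_0^\infty W(U_s)\,d\Phi(s)\ \ge\ c^q\sum_i\int_0^\infty k_i(t)\,\frac{\Phi(t)}{t^q}\Big(1+q\ln\frac{t}{cy_i}\Big)dt.\tag{3}
$$

On the left we can use $W(U_s)\le W(Y_s)\le\mathcal S_p^{\rm thr}|Y_s|^q$. On the right, each vertex can be treated separately.

## IV. Exact ratio for the edge-to-node score

Let $\Delta_b=\{v\in[0,1]^b:\sum_jv_j=1\}$. With the convention $0^a\ln0=0$, define

$$
\gamma_b=\sup_{0<a\le1,\ h\in\mathbb R}\ \frac{e^{1-h-1/a}}{a}\ \min_{v\in\Delta_b}\ \sum_{j=1}^b v_j^a\,(h+\ln v_j).\tag{4}
$$

The choice $a=1$, $h=1+\ln b$ shows that $\gamma_b\ge1/(eb)$.

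**Theorem 1.** *Every connected weighted hypergraph with branching number at most $b$ satisfies $\mathcal S_1^{\rm thr}\ge\gamma_b\lambda_1$. The constant remains optimal when $\lambda_1$ is replaced by $\mathcal S_1^{\rm opt}$, that is,*

$$
\sigma_1(b)=1/\gamma_b\qquad\text{for every }b\ge1.
$$

*In particular, with $\xi=\frac12\big(1+\sqrt{1+4\ln2}\big)$,*

$$
\sigma_1(1)=e,\qquad\sigma_1(2)=\frac{e^{2\xi-1}}{\xi}=4.741\ldots,\qquad\sigma_1(b)\sim\frac{4b}{\ln b}\quad(b\to\infty).
$$

We prove the guarantee here. Its optimality is shown in Appendix B, and $\gamma_b$ is evaluated in Appendix C.

*Proof of the guarantee.* By Lemma 1 we may take a loaded hypergraph, for which $\lambda_1=1$. Fix $a$ and $h$, and apply eq. (3) with $\Phi(t)=t^a$ and $c=e^{1-h-1/a}$. Since $\int|Y_s|\,d(s^a)=\sum_iy_i^a$, the substitution $t=y_iu$ gives

$$
\mathcal S_1^{\rm thr}\sum_iy_i^a\ge\sum_iy_i^a\int_0^\infty k_i(y_iu)\,\psi(u)\,du,\qquad\psi(u)=c\,u^{a-1}\ln\frac{eu}{c}.\tag{5}
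$$

The function $\psi$ increases up to some $u_0\in(0,\infty]$ and decreases afterwards. Its primitive is

$$
\Psi(v)=\int_0^v\psi(u)\,du=\frac ca\,v^a(h+\ln v).
$$

Fix $i$ and put $T=T_i/y_i$. The probability density $k_i(y_iu)$ is the indicator of $[0,T)$ plus an excess, which is supported in $[0,T)$ and bounded by $b-1$. Let $m_1$ and $m_2$ be the masses of the excess to the left and to the right of $u_0$.

Move the first mass to $[0,s]$ with density $b-1$, where $(b-1)s=m_1$. (For $b=1$ there is no excess, and we take $s=0$.) Move the second mass to $[T,T+m_2]$ with density 1. By the monotonicity of $\psi$ on either side of $u_0$, neither move increases the integral. Therefore

$$
\int_0^\infty k_i(y_iu)\psi(u)\,du\ \ge\ (b-1)\Psi(s)+\Psi(T+m_2)\ \ge\ \min_{v\in\Delta_b}\sum_j\Psi(v_j),
$$

because $(b-1)s+T+m_2=1$. Insert this into eq. (5) and take the supremum over $a$ and $h$. ∎

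## V. Other values of the scaling parameter

For $p>1$ the logarithmic saving in Theorem 1 disappears, and an iterated logarithm is lost instead. Put $\Lambda_b=1+\ln(2+\ln b)$.

**Theorem 2.** *There is an absolute constant $C$, and for each $p>1$ a constant $c_p>0$, such that for all $b\ge1$,*

$$
c_p\,b^{1/p}\Lambda_b^{(p-1)/p^2}\ \le\ \sigma_p(b)\ \le\ C\,b^{1/p}\Lambda_b^{(p-1)/p^2}.
$$

The lower bound is proved in Appendix D.

*Proof of the upper bound.* Take a loaded hypergraph and write $A=\mathcal S_p^{\rm thr}$. We first bound the size of the level sets, and then the weight that they miss.

Let $\eta=q/8$, $\ell=1+\ln b$ and

$$
\omega(t)=\frac{\exp(-\eta|\ln t|/\ell)}{1+\eta|\ln t|}.
$$

We use three properties of this function.

- (i) $|d\ln\omega/d\ln t|\le q/4$ for $t\ne1$, and $\omega\le\omega(1)=1$.
- (ii) $\omega(ut)\ge\omega(u)\omega(t)$. Hence $\omega(ut)(1+q\ln u)\ge e^{-1/8}\omega(t)$ for $1\le u\le b$.
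- (iii) $\int_0^\infty\omega(t)\frac{dt}t=\frac2\eta\int_0^\infty\frac{e^{-r/\ell}}{1+r}\,dr\le16\Lambda_b/q$, as one sees by splitting the last integral at $r=\ell$.

Define

$$
\Sigma(\tau)=\sum_iy_i\,\omega(y_i/\tau),\qquad K=\sup_{\tau>0}\Sigma(\tau)<\infty.
$$

By (i), $t\omega(t)$ is increasing, so $s|Y_s|\le\Sigma(s)\le K$ for all $s>0$.

Apply eq. (3) with $c=1/(16b)$ and $\Phi(t)=t^q\omega(bt/\tau)$. By (i), $0\le d\Phi\le2\Phi\,dt/t$. After the substitution $t=y_iu/b$, the integral belonging to vertex $i$ is

$$
y_i\int_0^bf(u)\,\omega(uy_i/\tau)\,\big(1+q\ln(16u)\big)\,du,
$$

where $f(u)=k_i(y_iu/b)/b$ is a probability density bounded by 1.

Write $\omega_i=\omega(y_i/\tau)$. The interval $[1/16,b]$ carries at least $15/16$ of the mass of $f$, and there the factor multiplying $f$ is at least $\omega_i/2$, by (i) and (ii). The interval $(0,1/16)$ contributes at least

$$
-y_i\omega_i\int_0^{1/16}u^{-1/4}\ln\frac1{16u}\,du=-\frac29\,y_i\omega_i .
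$$

Since $\frac{15}{32}-\frac29>\frac15$, the right-hand side of eq. (3) is at least $\frac15(16b)^{-q}\,\Sigma(\tau)$.

By Hölder's inequality and (iii), the left-hand side is at most

$$
2A\int_0^\infty\big(t|Y_t|\big)^q\omega(bt/\tau)\frac{dt}t\ \le\ 2A\Big(\frac{16\Lambda_b}q\Big)^{1-q}\Big(\sum_i\int_0^{y_i}\omega(bt/\tau)\,dt\Big)^q .
$$

By (i), the last sum is at most $\frac43\Sigma(\tau/b)\le\frac43K$. Taking the supremum over $\tau$, we find

$$
K^{1-q}\le214\,A\,b^q\,(\Lambda_b/q)^{1-q}.\tag{6}
$$

Now fix a non-empty set $X$ and $s>0$. Let $\mathcal F$ consist of the hyperedges contained in $X$ but not in $Y_s$. By Lemma 2, they belong to $\mathcal C_t$ only for $t<s$. Hence

$$
y_i':=\sum_{E\in\mathcal F,\,E\ni i}\nu_E\le\min(y_i,bs).
$$

The arithmetic-geometric mean inequality gives $w(E)\le\nu_E\sum_{i\in E}y_i^{-q}$. The total weight of $\mathcal F$ is therefore at most $\sum_{i\in X}y_i'y_i^{-q}\le|X|(bs)^{1-q}$, and so

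$$
W(X)\le A\,(K/s)^q+|X|\,(bs)^{1-q}.
$$

Choosing $s$ to make the two terms equal, and then using eq. (6), we obtain

$$
\mathcal S_p(X)\le2A^{1-q}(bK)^{q(1-q)}\le2\cdot214^q\,q^{-q(1-q)}\,A\,b^q\Lambda_b^{q(1-q)}.
$$

The prefactor is bounded for $0<q<1$, and $q(1-q)=(p-1)/p^2$. ∎

## VI. Relation to previous work

Densest subgraphs can be found exactly by flows or linear programming [2,3], also when the size is penalized by a concave function [4]. For $p=1$, greedy peeling has a ratio bounded by the largest hyperedge size [5]. Our results therefore concern what the eigenvector reveals, and imply nothing new about computational complexity.

For matrices, Kannan and Vinay [6] rounded singular vectors to a pair of vertex sets, with a loss logarithmic in the dimension. Bounds on the largest eigenvalue of a graph in terms of subgraph densities appear in [7,8]. We know of no earlier guarantee for the algorithm of [1] on hypergraphs with unrestricted hyperedge sizes. The parametrization in Lemma 1 is related to the weighted incidence matrices of Lu and Man [9].

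The closest ideas come from analysis. For the hyperedges $\{1,\dots,n\}$ with unit weights, the bound $\lambda_1\le e\,\mathcal S_1^{\rm opt}$ is Carleman's inequality $\sum_n(x_1\cdots x_n)^{1/n}\le e\sum_nx_n$ [10, Theorem 334]. In general, a bound on $\mathcal S_1^{\rm opt}$ is a Carleson packing condition [11], and maximal inequalities convert it into a bound on $\lambda_1$. They give the constant $e$ for dyadic cubes [12] and $3.59\ldots$ for intervals [13,14]. The minimal subcovers in Lemma 2 are borrowed from such arguments. The branching number is an uncentered analogue of the Besicovitch constant, which governs uniform bounds for the centered maximal operator [15].

These inequalities compare $\lambda_1$ with the optimum. They do not control the level sets of the eigenvector, and the two problems have different constants. To see this, take $q=1$, $\Phi(t)=t$ and $c=1/(e^r+b-1)$ in eq. (3), with $r>0$. The left-hand side is at most $\mathcal S_1^{\rm opt}\sum_iT_i$. After moving the excess to the left as in Section IV, vertex $i$ contributes at least

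$$
c\Big[T_i\ln\frac{T_i}{cy_i}+(b-1)s\ln\frac s{cy_i}\Big]\ge crT_i,\qquad\text{where }T_i+(b-1)s=y_i .
$$

Here we used $u\ln(u/v)\ge u-v$ with $v=ce^ry_i$ and with $v=cy_i$. Thus

$$
\lambda_1\le\kappa_b\,\mathcal S_1^{\rm opt},\qquad\kappa_b=\min_{r>0}\frac{e^r+b-1}{r}.
$$

This is the constant that the covering method of [13,14] produces, and we do not claim it as new. It satisfies $\kappa_1=e$, $\kappa_2=3.59\ldots$ and $\kappa_b\sim b/\ln b$. By Theorem 1, thresholding matches it on hierarchies, does strictly worse for $b=2$, and is worse by a factor tending to 4 as $b\to\infty$.

Finally, Lemma 4 below is a one-variable case of a known local-to-global principle for polynomials with positive coefficients [16]. We include its short proof.

## VII. Applications

### A. Hierarchies, segments and paths

The following bounds hold for $p=1$, for connected hypergraphs of any size and with any weights.

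*Integrated hierarchies.* Suppose that the hyperedges come from $r$ hierarchies on the same vertex set. Two intersecting hyperedges from one hierarchy are nested, so the branching number is at most $r$. The ratio is at most $\sigma_1(r)\le er$.

*Segments.* Suppose that the hyperedges are intervals of a linearly ordered set. Of three intervals with a common point, one lies in the union of the other two. The ratio is at most $\sigma_1(2)<4.75$.

*Paths in a tree.* Suppose that the hyperedges are paths in a tree with $r\ge2$ leaves. Given paths with a common vertex, each with a vertex of its own, root the tree at the common vertex. None of the private vertices is an ancestor of another, so there are at most $r$ of them. The ratio is at most $\sigma_1(r)$, however long the paths are.

Deleting hyperedges cannot increase the branching number. These bounds therefore hold on each connected component in every round of the clustering algorithm of [1].

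### B. Classes with a bounded ratio

To *replicate* a vertex is to replace it by several copies lying in the same hyperedges. This preserves the branching number.

**Theorem 3.** *Let $p\ge1$. Any connected hypergraph with branching number $b\ge3$ can be turned, by replicating vertices and choosing new positive weights, into one with*

$$
\mathcal S_p^{\rm opt}/\mathcal S_p^{\rm thr}\ge c_0\,(b/\ln b)^{1/p},
$$

*where $c_0>0$ is absolute. Hence, on a class of connected hypergraphs closed under these two operations, the ratio is bounded if and only if the branching number is bounded.*

*Proof.* Let $E_1,\dots,E_b$ have a common vertex $o$ and private vertices $v_1,\dots,v_b$, and put $m=\lfloor b/2\rfloor$. Replace $o$ by $R$ copies, and each of $v_1,\dots,v_m$ by $\lceil R/\ln b\rceil$ copies. Give $E_j$ the load 2 for $j\le m$ and the load 1 for $j>m$. Give all other hyperedges the load $\epsilon$. We let $\epsilon\to0$ and then $R\to\infty$.

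The other hyperedges are negligible. One that meets $\bigcup_jE_j$ has weight at most $|E|\epsilon^{1/|E|}\to0$. One that does not has weight $O(1)$, and it lies only in level sets that contain all copies of $o$.

On $E_j$ we have $1\le y_i\le2b$. Moreover $y_i\ge b$ on the copies of $o$, which form at least a fraction $1-1/\ln b$ of $E_j$. So $b/e\le G_{E_j}(y)\le2b$, and $w(E_j)$ is within absolute constant factors of $Rb^{-q}$.

The set $\bigcup_{j>m}E_j$ has $R+O(1)$ vertices, so its score is at least a constant times $(Rb)^{1-q}$.

On the other hand, a level set containing some $E_j$ with $j>m$ contains all copies of $v_1,\dots,v_m$. Thus a level set containing exactly $k\ge1$ of the $E_j$ has at least $\min(k,m)R/\ln b\ge kR/(3\ln b)$ vertices. Its score is at most a constant times $(Rb)^{1-q}(\ln b/b)^q$.

This proves the first assertion. The second follows from it and from Theorems 1 and 2. ∎

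## VIII. Conclusions

Large hyperedges do not by themselves make spectral clustering unreliable. Its worst-case loss is bounded in terms of the number of ways in which hyperedges can branch out from a vertex. We have determined this loss exactly for the edge-to-node score, and up to a factor depending only on $p$ for the other scores. For a single hierarchy and $p=1$, the algorithm attains Carleman's constant.

We have not determined the exact constants for $p>1$, or the best bounds when the hyperedge sizes are also restricted. The worst case of the recursive refinement, and of biclustering in directed hypergraphs, also remains open.

## Appendix A: Hypergraphs made of $b$ chains

Let $\mu$ be a non-zero finite measure supported on a compact subset of $[0,\infty)^b\setminus\{0\}$, and write $|\mathbf r|=\sum_jr_j$. For $t>0$ let $L_j(t)=\mu\{r_j\ge t\}$, and let $G_j(t)$ be the geometric mean of $|\mathbf r|$ over this set with respect to $\mu$. Put

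$$
n_\mu(s)=\mu\{|\mathbf r|>s\},\qquad W_\mu(s)=\sum_{j=1}^b\int_s^\infty L_j(t)\,G_j(t)^{-q}\,dt,
$$

where the integrand is zero if $L_j(t)=0$.

**Lemma 3.** *Let $\mu$ have finite support and let $\epsilon>0$. For all large $R$ there is a loaded hypergraph with branching number at most $b$ such that, for all $s\ge0$,*

$$
\big|\,|Y_s|/R-n_\mu(s)\big|\le\epsilon,\qquad\big|W(Y_s)/R-W_\mu(s)\big|\le\epsilon,
$$

*and $Y_s=\emptyset$ whenever $n_\mu(s)=0$.*

*Proof.* Take a fine grid $0=g_0<\dots<g_m$ that contains all coordinates of all atoms and ends at the largest of them. Place $\lceil R\mu(\{\mathbf r\})\rceil$ vertices at each atom $\mathbf r$. For each $j$ and each $l\ge1$, place one further vertex at $g_l\mathbf e_j$.

Let $E_{jl}$ consist of the vertices whose $j$th coordinate is at least $g_l$, and give it the load $g_l-g_{l-1}$. The added vertices make these hyperedges distinct. They form $b$ chains, so the branching number is at most $b$.

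A vertex at $\mathbf r$ has $y=|\mathbf r|$, which gives the last assertion. Because of the vertex at $g_l\mathbf e_j$, the minimum of $y$ on $E_{jl}$ is $g_l$. So $E_{jl}\subset Y_s$ exactly when $g_l>s$. As $R\to\infty$,

$$
|Y_s|/R\to n_\mu(s),\qquad w(E_{jl})/R\to\int_{g_{l-1}}^{g_l}L_jG_j^{-q}\,dt .
$$

The limit of $W(Y_s)/R$ therefore differs from $W_\mu(s)$ by at most a constant, depending on $\mu$, times the mesh of the grid. There are finitely many level sets, so the convergence is uniform in $s$. ∎

## Appendix B: Optimality in Theorem 1

Here $q=1$, and all hypergraphs are loaded and have branching number at most $b$. Fix $\gamma>\gamma_b$ and define

$$
D(s)=\gamma|Y_s|-W(Y_s),\qquad\hat D(a)=\int_0^\infty D(s)\,d(s^a)\quad(a>0).
$$

We seek a hypergraph with $D\ge0$ everywhere. We first make $\hat D(a)$ positive for each $a$ separately, and then combine rescaled copies of these examples by the following lemma.

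**Lemma 4.** *Let $P_0,\dots,P_n$ be real Laurent polynomials. Suppose that the lowest coefficient of $P_0$ and the leading coefficient of $P_1$ are positive, and that for every $z>0$ some $P_j(z)$ is positive. Then there are Laurent polynomials $B_j$ with non-negative integer coefficients such that $\sum_jB_jP_j$ is non-zero and has non-negative coefficients.*

*Proof.* Multiplying by powers of $z$, we may assume that all $P_j$ are polynomials of degree at most $d$, with $P_0(0)>0$ and $\deg P_1=d$. Put $\tilde P_j(u,v)=v^dP_j(u/v)$. At every point of the segment $u,v\ge0$, $u+v=1$, one of these forms is positive. So $\sum_j\max(\tilde P_j,0)\tilde P_j>0$ on the segment.

Replace the functions $\max(\tilde P_j,0)$ by Bernstein approximants of a common high degree. These are forms with non-negative coefficients, which we may perturb to be rational, and the sum stays positive on the segment.

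Pólya's theorem [10, Theorem 56] states that a real form which is positive on this segment has positive coefficients after multiplication by a high power of $u+v$. Apply it, set $v=1$, and clear the denominators of the multipliers. ∎

**Step 1: for every $a>0$, some hypergraph has $\hat D(a)>0$.**

Let $Z_v=\sum_jv_j^a$ and $Q_v=\sum_jv_j^a\ln v_j$. We claim that there is a finitely supported, permutation-invariant probability measure $\pi$ on $\Delta_b$ whose averages $Z$ and $Q$ of these quantities satisfy

$$
F:=a^{-1}e^{-1/a}Ze^{Q/Z}\le\gamma_b .\tag{7}
$$

For $a>1$, the point mass at the uniform vector gives $F=a^{-1}e^{-1/a}b^{-a}\le1/(eb)\le\gamma_b$.

For $a\le1$, let $(Z,Q)$ minimize $Ze^{Q/Z}$ over the convex hull of the points $(Z_v,Q_v)$, which is a compact subset of $\{Z>0\}$. With $h=1-Q/Z$, the gradient at the minimizer is $e^{1-h}(h,1)$. First-order optimality gives

$$
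e^{1-h}(hZ_v+Q_v)\ge Ze^{Q/Z}\qquad\text{for all }v\in\Delta_b .
$$

By eq. (4) this implies eq. (7). Writing $(Z,Q)$ as a finite convex combination and symmetrizing gives $\pi$.

Let $\mu$ be the image of $y^{-a-1}dy\,d\pi(v)$, $1\le y\le M$, under the map $(y,v)\mapsto yv$. Then

$$
\int n_\mu\,d(s^a)=\ln M,\qquad\int W_\mu\,d(s^a)=\int_0^M\sum_j\frac{t^aL_j(t)}{G_j(t)}\,dt .
$$

For $M=\infty$ and $t\ge1$, direct integration gives

$$
L_j(t)=\frac{Z}{ab}\,t^{-a},\qquad\ln G_j(t)=\ln t+\frac1a-\frac QZ,
$$

so the last integrand equals $F/t$. For finite $M$ and $t\ge1$, it differs from this by a factor that depends only on $M/t$ and tends to 1 as $M/t\to\infty$. It is thus $(F+o(1))/t$ uniformly on $[1,M/\ln M]$.

Elsewhere we use $G_j\ge\max(t,1)$ and $L_j\le\max(t,1)^{-a}/a$, which give a contribution $O(\ln\ln M)$. Hence

$$
\int(\gamma n_\mu-W_\mu)\,d(s^a)=(\gamma-F+o(1))\ln M>0
$$

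for large $M$.

Now approximate $\mu$ weakly by finitely supported measures on its support. The quantities $L_j(t)$ and $L_j(t)\ln G_j(t)$ converge for all but countably many $t$. By bounded convergence, the strict inequality persists. Lemma 3 completes the step.

**Step 2: small and large $a$.**

Take $M\ge2$ vertices, the hyperedge $\{1\}$ with load $1-\epsilon$, and the hyperedge $\{1,\dots,M\}$ with load $\epsilon\in(0,1)$. The weights are $1-\epsilon$ and $M\epsilon^{1/M}$. So $D$ equals

$$
D_0=\gamma M-1+\epsilon-M\epsilon^{1/M}\ \text{ on }[0,\epsilon),\qquad D_1=\gamma-1+\epsilon\ \text{ on }[\epsilon,1),
$$

and $\hat D(a)=D_0\epsilon^a+D_1(1-\epsilon^a)$.

Taking $M$ large and then $\epsilon$ small gives a hypergraph $\mathcal H_-$ with $D_0>0$. Taking $\epsilon$ close to 1 gives $\mathcal H_+$ with $D_1>0$. In both cases we choose $\epsilon$ to be a rational power of 2.

Their functions $\hat D$ are positive on intervals $(0,a_-]$ and $[a_+,\infty)$ respectively, where we may take $a_-<a_+$. By Step 1 and compactness, there are finitely many further hypergraphs such that at each $a\in[a_-,a_+]$ one of them has $\hat D(a)>0$.

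**Step 3: combining the examples.**

Let $\rho=2^{1/m}$, where $m$ is large and both values of $\epsilon$ are integer powers of $\rho$. For each of our finitely many hypergraphs, let $d_k$ be the minimum of $D$ on $[\rho^k,\rho^{k+1})$, and put

$$
P(z)=\sum_{k\in\mathbb Z}(d_{k-1}-d_k)z^k .
$$

This is a Laurent polynomial, and $d_k$ is the sum of its coefficients of degree greater than $k$. Moreover, $P(\rho^a)$ is the integral against $d(s^a)$ of the step function with values $d_k$. As $m\to\infty$, it tends to $\hat D(a)$ uniformly on $[a_-,a_+]$. For $\mathcal H_\pm$ it equals $\hat D(a)$.

For large $m$, therefore, at each $z\ge1$ one of these polynomials is positive. At $z=1$ this is the polynomial of $\mathcal H_-$, with value $D_0$. Call the polynomials $P_1,\dots,P_n$, where $P_1$ belongs to $\mathcal H_+$ and has leading coefficient $D_1>0$.

Add $P_0=1-z$, which is positive for $z<1$. It corresponds to the non-positive sequence with $d_0=-1$ and all other terms zero. Lemma 4 now supplies polynomials $B_j$.

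Multiplying all loads by $\rho$ leaves the weights unchanged and multiplies $P$ by $z$. Under disjoint unions, the functions $D$ add. For each $j\ge1$ and each monomial $\beta z^k$ of $B_j$, take $\beta$ copies of the $j$th hypergraph, with loads multiplied by $\rho^k$.

The sequence corresponding to $\sum_{j\ge0}B_jP_j$ is non-negative, and omitting the term $j=0$ can only increase it. So the disjoint union of these copies has $D\ge0$ everywhere. The union is non-empty, because $\sum_jB_jP_j$ is positive at $z=1$ while $P_0(1)=0$.

**Step 4: hiding a better cluster.**

Take $R$ disjoint copies of this hypergraph. Add one new vertex forming a hyperedge by itself, with a load smaller than every $y_i$. This hyperedge has weight 1, so $\mathcal S_1^{\rm opt}\ge1$. The only level set containing it is the whole vertex set, so $\mathcal S_1^{\rm thr}\le\gamma+1/R$. Letting $R\to\infty$ and $\gamma\downarrow\gamma_b$ gives $\sigma_1(b)\ge1/\gamma_b$. ∎

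## Appendix C: Evaluation of $\gamma_b$

We keep the notation $Z_v,Q_v$. For fixed $v$,

$$
\sup_he^{1-h}(hZ_v+Q_v)=Z_ve^{Q_v/Z_v}.\tag{8}
$$

For $b=1$ this gives $\gamma_1=\sup_{a\le1}e^{-1/a}/a=1/e$.

**The case $b=2$.** The uniform vector gives $\gamma_2\le\sup_a2^{-a}e^{-1/a}/a=\xi e^{1-2\xi}$, attained at $a=1/\xi$ and $h=1+\ln2$. It remains to check that the uniform vector is the minimizer in eq. (4) for these values.

The function $f(v)=v^a(h+\ln v)$ has

$$
f''(v)=v^{a-2}\big[2a-1-a(1-a)(h+\ln v)\big].
$$

So $f$ is first convex and then concave, and $f''(1/2)>0$ since $a=0.679\ldots$. Its tangent at $1/2$ takes the value $2^{-a}(2+a)<1.68$ at $v=1$, while $f(1)=1+\ln2>1.69$. Hence $f$ lies above this tangent on $[0,1]$, and $f(v)+f(1-v)\ge2f(1/2)$.

**Lower bound for large $b$.** Choose $a$ with $b^{1-a}=\ln b$, and $h=\ln(2b)$. Then $a\to1$, and the prefactor in eq. (4) is $(1+o(1))/(2b)$. With $z_j=bv_j$, the sum in eq. (4) equals $\frac{\ln b}b\sum_jz_j^a\ln(2z_j)$.

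Uniformly on $[0,b]$ we have $z^a\ln(2z)\ge z-\frac12-o(1)$. On $[0,2]$ this follows from uniform convergence to $z\ln(2z)\ge z-\frac12$. On $[2,b]$ it holds because $z^{a-1}\ln(2z)$ is unimodal and, for large $b$, at least 1 at both endpoints.

Since $\sum_jz_j=b$, we get $\gamma_b\ge(1-o(1))\ln b/(4b)$.

**Upper bound for large $b$.** Put $n=b-1$ and $\delta=1/\ln n$. Given $a\in(0,1]$, take $v=(1-\tau,\tau/n,\dots,\tau/n)$. The ratio $(1-\tau)^a/Z_v$ runs continuously from 1 to 0 as $\tau$ runs from 0 to 1, so we can make it equal to $\delta$. Then

$$
\frac{e^{-1/a}}aZ_ve^{Q_v/Z_v}=\frac{\ln n}n\cdot\frac{e^{1-1/a}}a\cdot(1-\tau)^{a+\delta}\tau^{1-\delta}.
$$

The middle factor is at most 1. If $1-a\le\sqrt\delta$, the last factor is at most $\frac14+o(1)$, uniformly in $a$. Otherwise, $n^{1-a}\tau^a\le Z_v\le\ln n$ gives $\tau\le e^{-\sqrt{\ln n}}\ln n$, and the last factor tends to zero uniformly. By eq. (8), $\gamma_b\le(1+o(1))\ln b/(4b)$. ∎

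## Appendix D: The lower bound in Theorem 2

Since $\sigma_p(b)\ge1$ is non-decreasing in $b$, it suffices to treat $b=2^J$ with an integer $J\ge2p$. Below, $C_p$ denotes constants depending only on $p$.

Put $a=1-1/J$ and $H=\sum_{k=1}^J1/k$, and let $N$ be a large integer. We take $\mu$ to be the sum of two parts.

- The *background* has mass $2^{-ak}$ at the point $(2^k/b)(1,\dots,1)$, for $-N\le k\le J$. There $|\mathbf r|=2^k$.
- The *decoy* has, for each $1\le k\le J$, mass $1/k$ spread evenly over the vectors with $b2^{-k}$ coordinates equal to $2^k/b$ and the rest zero. Its total mass is $H$, and $|\mathbf r|=1$ on all of it.

The decoy enlarges the level sets just below $s=1$, but, as we now show, adds little weight.

For $0<t\le1$, let $k\ge-N$ be the least integer with $t\le2^k/b$. The set $\{r_j\ge t\}$ has background mass between $2^{-ak}$ and $4\cdot2^{-ak}$, all with $|\mathbf r|\ge2^k$. Its decoy mass is $\sum_{l=\max(k,1)}^J2^{-l}/l$.

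For $k\ge1$ this decoy mass is at most $2^{1-k}/k$, and hence at most a fraction $2/k$ of the total. For $k\le0$ it is at most 1, and the decoy also has $|\mathbf r|\ge2^k$. In both cases

$$
L_j(t)\le6\cdot2^{-ak},\qquad G_j(t)\ge2^{k-2}.
$$

The values of $t$ belonging to $k$ form an interval of length at most $2^k/b$. Summed over $j$, they contribute at most $24\cdot2^{-k(q-1/J)}$ to $W_\mu$. Since $q-1/J\ge q/2$, summing over $k$ gives

$$
W_\mu(s)\le C_p\max(bs,2^{-N})^{-(q-1/J)},
$$

and $W_\mu(s)=0$ for $s\ge1$. For $s<1$ we also have

$$
n_\mu(s)\ge\big(2\max(s,2^{-N})\big)^{-a},\qquad n_\mu(s)\ge H .
$$

Using $b^{1/J}=2$, we find

$$
\frac{W_\mu(s)}{n_\mu(s)^q}\le
\begin{cases}
C_p\,b^{-q}s^{(1-q)/J},&2^{-N}\le s<1,\\[2pt]
C_p\,2^{-N(1-q)/J},&0\le s<2^{-N}.
\end{cases}
$$

Because $q<1$, we can choose $N$ so that both bounds are at most $C_pb^{-q}$.

Realize $\mu$ by Lemma 3, with $\epsilon$ small and $R$ large. Add a disjoint component $X$ with a core of $\lceil RH^q/b\rceil$ vertices and $b$ hyperedges of load 1, each consisting of the core and one new vertex. Then $y=b$ on the core and $y=1$ on the new vertices. As $R\to\infty$,

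$$
W(X)\sim R\,b^{-q}H^q,\qquad\mathcal S_p(X)\sim R^{1-q}H^{q(1-q)}.
$$

A level set $Y_s$ is non-empty only for $s<b$, where $n_\mu(s)$ is bounded away from zero. It contains a hyperedge of $X$ only if $s<1$, and then it has at least $R(H-\epsilon)$ vertices. Thus every level set has score at most $C_pR^{1-q}b^{-q}$. It follows that

$$
\sigma_p(b)\ge C_p^{-1}\,b^qH^{q(1-q)}.
$$

Since $H\ge\ln(1+\log_2b)$ is at least an absolute constant times $\Lambda_b$, the proof is complete. ∎

## References

[1] T. Michoel and B. Nachtergaele, Alignment and integration of complex networks by hypergraph-based spectral clustering, Phys. Rev. E **86**, 056111 (2012); arXiv:1205.3630.

[2] A. V. Goldberg, Finding a maximum density subgraph, technical report, University of California, Berkeley (1984).

[3] M. Charikar, Greedy approximation algorithms for finding dense components in a graph, Proc. APPROX (2000).

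[4] Y. Kawase and A. Miyauchi, The densest subgraph problem with a convex/concave size function, Algorithmica **80** (2018).

[5] C. Chekuri, K. Quanrud and M. R. Torres, Densest subgraph: supermodularity, iterative peeling, and flow, Proc. SODA (2022).

[6] R. Kannan and V. Vinay, Analyzing the structure of large graphs, manuscript (1999).

[7] T. P. Hayes, A simple condition implying rapid mixing of single-site dynamics on spin systems, Proc. FOCS (2006).

[8] D. Cai, J. Zeng and X.-D. Zhang, Sharp bounds for Guiduli-type hereditary spectral problems, arXiv:2606.08913.

[9] L. Lu and S. Man, Connected hypergraphs with small spectral radius, Linear Algebra Appl. **509** (2016).

[10] G. H. Hardy, J. E. Littlewood and G. Pólya, *Inequalities*, 2nd ed. (Cambridge University Press, 1952).

[11] T. S. Hänninen, Equivalence of sparse and Carleson coefficients for general sets, Ark. Mat. **56** (2018).

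[12] T. Hytönen and C. Pérez, Sharp weighted bounds involving $A_\infty$, Anal. PDE **6** (2013).

[13] L. Grafakos and S. Montgomery-Smith, Best constants for uncentred maximal functions, Bull. London Math. Soc. **29** (1997).

[14] L. Grafakos and J. Kinnunen, Sharp inequalities for maximal functions associated with general measures, Proc. Roy. Soc. Edinburgh A **128** (1998).

[15] J. M. Aldaz, Kissing numbers and the centered maximal operator, arXiv:1811.10478.

[16] M. Einsiedler, R. Mouat and S. Tuncel, When does a submodule of $(\mathbb R[x_1,\dots,x_k])^n$ contain a positive element?, Monatsh. Math. **140** (2003).
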